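# Guaranteed Top-$r$ Decomposition of Non-Orthogonal Tensors at a Cost Independent of the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The $r$ leading singular vectors of a matrix can be approximated with about $r$ matrix–vector products, whatever the rank. Comparable guarantees for the components of a CP decomposition have required orthogonal factors. When the factors are only linearly independent, the known guaranteed algorithms compute all $R$ components in order to obtain one.

We remove this restriction. Suppose that a third-order tensor has two well-conditioned factor matrices and pairwise separated third factors, as in Jennrich's algorithm. Our *Filtered Slice Search* (FSS) recovers $r$ of its components simultaneously, to accuracy $\epsilon$, and the $j$-th has weight at least $(1-\gamma)\lambda_j$. For fixed conditioning and fixed $\gamma$, it uses $\widetilde O(r/\epsilon)$ tensor–vector products. When the weights are known to be comparable, it uses $\widetilde O(r)$, with polylogarithmic dependence on $1/\epsilon$. FSS needs no symmetry, spectral gap, whitening matrix or knowledge of $R$. It tolerates arbitrary noise whose unfoldings have norm $\epsilon\lambda_r/\mathrm{polylog}$. The main tool is a well-conditioned linear system, built from a few random slices, that takes the place of slice inversion.

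## 1 Introduction

The method of moments turns the estimation of many latent variable models into a decomposition problem. One observes

$$\widehat{\mathcal T}=\sum_{i=1}^R\lambda_i\,a_i\otimes b_i\otimes c_i+\Phi\in\mathbb R^{d\times d\times d},\qquad \lambda_1\ge\dots\ge\lambda_R>0,$$

where $\Phi$ is noise, and seeks the rank-one terms. Often $R$ is large and unknown, and only the $r$ heaviest terms matter. The tensor is usually sparse or given through samples. The affordable operation is then a *contraction*: multiplying two modes by vectors.

**Top-$r$ recovery.** Wang and Lu [24] and Huang, Li and You [8] asked for the top $r$ components without computing the others. They proposed subspace iterations for symmetric and asymmetric tensors, respectively. Both assume orthonormal factors.

**Non-orthogonal tensors.** The assumption that applications supply is linear independence. The usual bridge to orthogonality is whitening, which is also suggested in [8]. For top-$r$ recovery this is unsatisfactory, because whitening uses second moments as an additional input and changes the order of the weights. Jennrich's algorithm needs only the tensor, but it inverts and diagonalizes matrices of rank $R$.

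We show that the goal of [8, 24] can be reached under the assumptions of Jennrich's algorithm, from the tensor alone.

### 1.1 Summary of Contribution

**Contribution to top-$r$ recovery.** To our knowledge, FSS is the first algorithm for this class of tensors whose number of contractions scales with $r$ rather than $R$. For constant conditioning and accuracy, it finds a near-heaviest component in time $\widetilde O(\mathrm{nnz}(\widehat{\mathcal T})+d)$, where nnz counts nonzero entries. This holds even when $R=d$ and the factors have constant correlations.

**Contribution to slice-based methods.** Inverting a random slice is ill-conditioned, as [8] stresses. We show that logarithmically many slices can be inverted *jointly*, through a linear system whose conditioning depends only polylogarithmically on the dimension. This lets us reweight the unknown components by nonlinear functions without finding them first.

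**Theorem 1.1 (Informal FSS Guarantee).** *Let $A=[a_i]$ and $B=[b_i]$ have bounded condition numbers, let the lines through the $c_i$ be separated by a constant angle, and fix $\gamma>0$. Under bounded noise, FSS makes $\widetilde O(r/\epsilon)$ contractions and returns $r$ distinct components to relative accuracy $\epsilon$. The $j$-th has weight at least $(1-\gamma)\lambda_j$. Given a lower bound $\ell$ on $\lambda_R$, the factor $1/\epsilon$ can be replaced by $\lambda_r/\ell$.*

Theorem 7.1 is the precise statement. Proposition 7.3 shows that order $r$ contractions are necessary.

| Method | Factors | Computes | Contractions |
|---|---|---|---|
| Power method with deflation [1] | orthogonal, symmetric | all $R$ | at least $R$ |
| Orthogonalized ALS [19] | incoherent, symmetric | all $R$ | at least $R$ |
| Simultaneous power method [24] | orthogonal, symmetric, with gaps | top $r$ | $\widetilde O(r)$ |
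| s-ASI [8] | orthogonal, with gaps | top $r$ | reads every slice |
| Jennrich [4, 7, 13] | linearly independent in two modes | all $R$ | at least $R$ |
| **FSS** | **linearly independent in two modes** | **top $r$** | $\widetilde O(r)$ |

*Table 1. Conditioning, accuracy and relative gaps are held constant.*

## 2 Related Work

**Rank-1 methods.** Power iteration is well understood for orthogonal tensors [1, 3]. For incoherent factors, rank-1 updates reach a neighborhood of a component, and the remaining bias is removed using estimates of all components [2]. For general factors, subtracting a best rank-one approximation need not lower the rank [21]. Phan, Tichavský and Cichocki [17] split off one non-orthogonal term by an alternating method. That method works in the full $R$-dimensional spaces and has no global guarantee.

**Rank-$r$ methods.** The closest works are [8, 24]. The plan of a slice-based initialization followed by simultaneous recovery comes from [8], although our proofs use none of its results. Sharan and Valiant [19] analyze orthogonalized alternating least squares (ALS) with $R$ columns and coherence $o(R^{-2})$.

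**Matrix-based methods.** Simultaneous diagonalization [7, 13] tolerates inverse-polynomial noise under the assumptions we use [4]. Koiran and Saha [9] implement it for dense symmetric tensors in $O(d^3)$ operations. Other recent algorithms weaken the algebraic assumptions [10, 20]. All of these compute the whole decomposition. Noise bounds in the unfolding norm appear in [14]. Sketching gives low-rank approximations in nearly input-sparsity time [15], but their terms need not be components.

**Borrowed tools.** We use several known ideas:

- encoding a computation as a linear system, which is classical in algebraic complexity [23];
- the exterior product with a vector, which is also the basis of Koszul–Young flattenings [10];
- random Fourier features [18];
- hashing and tree search from sparse Fourier algorithms [5, 12];
- low-rank preconditioning of ridge regression [6].

## 3 Tensor & Matrix Iteration Preliminaries

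We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $\otimes$ for outer and Kronecker products. Arithmetic is exact.

**Contractions.** A contraction evaluates $\widehat{\mathcal T}(I,y,z)$, $\widehat{\mathcal T}(x,I,z)$ or $\widehat{\mathcal T}(x,y,I)$. A *round* is a batch of contractions chosen together.

**Unfolding norm.** With $\Phi_{(k)}$ the mode-$k$ matricization, put $\|\Phi\|_{\mathsf u}=\max\{\|\Phi_{(1)}\|,\|\Phi_{(2)}\|\}$. It compares with the tensor operator norm by $\|\Phi\|_{\mathsf{op}}\le\|\Phi\|_{\mathsf u}\le\sqrt d\,\|\Phi\|_{\mathsf{op}}$.

**Fact 1 (Subspace iteration [16, Theorem 1]).** Let $X\in\mathbb R^{D\times d}$, $D\ge d$, have singular values $\sigma_1\ge\sigma_2\ge\cdots$. With probability $0.99$, $O(\log D)$ steps of randomized subspace iteration return an orthonormal $V=[v_1,\dots,v_r]$ such that
$$\|X(I-VV^\top)\|\le\tfrac32\sigma_{r+1},\qquad \big|\|Xv_j\|^2-\sigma_j^2\big|\le\tfrac12\sigma_{r+1}^2\quad(j\le r).$$

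**Fact 2 (Power method; see [11]).** Let $N$ have $D$ columns. The following hold with probability $1-p$ over a random start. After $O(\alpha^{-1}\log(D/\alpha p))$ steps, the unit iterate $x$ has $\|Nx\|\ge(1-\alpha)\|N\|$. If $\sigma_2(N)\le\sigma_1(N)/2$, then $O(\log(D/\epsilon p))$ steps give a top singular vector to accuracy $\epsilon$.

**Fact 3 (Preconditioned Chebyshev iteration [25]).** Let $0\prec a\Pi\preceq Z\preceq b\Pi$. With $O(\sqrt{b/a}\log(2/\xi))$ products by $Z$ and $\Pi^{-1}$, one can apply a fixed symmetric matrix $Z'$ satisfying $(1-\xi)Z^{-1}\preceq Z'\preceq(1+\xi)Z^{-1}$.

**Fact 4 (Matrix concentration [22]).**

(a) Let $N_j$ be $d\times d$ matrices with $\|\sum N_jN_j^\top\|\le v$ and $\|\sum N_j^\top N_j\|\le v$. For independent standard Gaussians $g_j$, we have $\Pr(\|\sum g_jN_j\|>x)\le2de^{-x^2/2v}$.

(b) Consider $L$ independent $R\times R$ matrices lying between $0$ and $bI$. Their average is within $x$ of its mean, except with probability $2Re^{-Lx^2/8b^2}$.

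## 4 Non-Orthogonal Tensor Decomposition Model

Let $\widehat{\mathcal T}=\mathcal T+\Phi$ and $\mathcal T=\sum_{i=1}^R\lambda_i a_i\otimes b_i\otimes c_i$, where $a_i,b_i,c_i\in\mathbb R^d$ are unit vectors and $\lambda_1\ge\dots\ge\lambda_R>0$.

**Definition 4.1 ($(\kappa,\delta)$-Condition).** The matrices $A$ and $B$ have full column rank and singular values in $[1/\kappa,\kappa]$. Moreover, $\sin\angle(c_i,c_j)\ge\delta$ for $i\ne j$, where $0<\delta\le1$.

The vectors $c_i$ may be linearly dependent.

**Definition 4.2 ($(\gamma,\epsilon)$-Top-$r$ Recovery).** The output consists of $r$ rank-one tensors, in factored form, for which there are distinct indices $i_1,\dots,i_r$ with
$$\lambda_{i_j}\ge(1-\gamma)\lambda_j,\qquad \|\lambda_j^*a_j^*\otimes b_j^*\otimes c_j^*-\lambda_{i_j}a_{i_j}\otimes b_{i_j}\otimes c_{i_j}\|_F\le\epsilon\lambda_{i_j}.$$

Each factor is then within $O(\epsilon)$ of the true one, up to sign. If $\lambda_{r+1}<(1-\gamma)\lambda_r$, the indices are exactly $1,\dots,r$. Without a gap, the outputs are still true components.

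The algorithm receives $r\le R$, the bounds $\kappa,\delta$, tolerances $\gamma,\epsilon\in(0,\frac12]$, and a number $\ell\in[0,\lambda_R]$. The choice $\ell=0$ is allowed.

### 4.1 Difficulty of Non-Orthogonal Top-$r$ Recovery

**Bias.** Components are not fixed points of power iteration. If $\mathcal T=a_1^{\otimes3}+a_2^{\otimes3}$ and $a_1^\top a_2=\frac12$, then $\mathcal T(I,a_1,a_1)=a_1+a_2/4$.

**Slice inversion.** Even for orthonormal factors and equal weights, a Gaussian slice has singular values $|g_1|,\dots,|g_R|$. Its condition number is typically at least of order $R$, so the standard bounds for iterative inversion give no saving.

**Light components.** The weights may decrease gradually to zero. There is then no level at which the light components can be discarded as noise while the rest remain well-conditioned relative to that noise.

## 5 Simultaneous Non-Orthogonal Tensor Decomposition

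We first give each component a short label. We then show that top-$r$ recovery is possible if components can be reweighted by functions of their labels. Section 6 implements the reweighting.

Throughout, $C_0$ is a large absolute constant, and
$$m=\lceil C_0\gamma^{-2}\log 2d\rceil,\qquad H=\lceil C_0\log2d\rceil,\qquad w=\frac1{100H},\qquad\alpha=\frac{\gamma}{100H}.$$

### 5.1 Slice-Based Initialization

> **Algorithm 1: Initialization**
> 1. Draw $S\in\mathbb R^{m\times d}$ with independent $N(0,1/m)$ entries and rows $s_k$.
> 2. Let $\widehat T_k=\widehat{\mathcal T}(I,I,s_k)$, and let $\widehat X$ be the vertical stack of these $m$ slices. They are never formed explicitly.
> 3. Apply Fact 1 to $\widehat X$. Return $V$, $\widehat XV$, $\sigma=\|\widehat Xv_r\|$ and $\bar\sigma=\|\widehat Xv_1\|$.

The *label* of component $i$ is $u_i=Sc_i/\|Sc_i\|$. Put $\mu_i=\lambda_i\|Sc_i\|$, $M=\mathrm{Diag}(\mu_i)$ and $\bar A=[u_i\otimes a_i]_i$. The noiseless slices and their stack are
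$$T_k=A\,\mathrm{Diag}(\mu_iu_{ik})\,B^\top,\qquad X=\bar AMB^\top.$$

**Lemma 5.1 (Initialization).** *Suppose that $\sqrt m\|\Phi\|_{\mathsf u}\le\lambda_r/(4\kappa^2)$. With probability $0.98$:*

1. *$|\mu_i/\lambda_i-1|\le\gamma/100$, and $\|u_iu_i^\top-u_ju_j^\top\|_F^2\ge\delta^2/2$ for $i\ne j$.*
2. *$\|\widehat T_k-T_k\|\le\|\Phi\|_{\mathsf u}$ for all $k$, and $\bar A$ has singular values in $[1/\kappa,\kappa]$.*
3. *Both $\sigma/\lambda_r$ and $\bar\sigma/\lambda_1$ lie in $[1/(3\kappa^2),3\kappa^2]$. Also $\sigma\le2\bar\sigma$, $\|\widehat X\|\le2\bar\sigma$ and $\|\widehat X(I-VV^\top)\|\le3\sigma$.*

From now on we assume these conclusions. Set
$$\beta=\frac{\epsilon\delta\alpha\sigma}{C_0\kappa^3},\qquad\eta_0=\frac{\beta}{50\kappa^3\bar\sigma}.$$
Then
$$\kappa\beta\le\frac{3\epsilon\delta\alpha\lambda_r}{C_0},\qquad \kappa\|M\|\eta_0\le\frac\beta8,\qquad\eta_0\le\frac{\epsilon\delta\alpha}{C_0}.\tag{1}$$

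### 5.2 Search under the Filter Condition

**Definition 5.2 (Filter Condition).** Let $g$ be a function on the unit sphere of $\mathbb R^m$. A linear map $F_g:\mathbb R^d\to\mathbb R^d$ is a *filter for $g$* if
$$\big\|MB^\top F_g-M\,\mathrm{Diag}(g(u_i))B^\top\big\|\le\beta,\qquad\sqrt m\,\|\Phi\|_{\mathsf u}\|F_g\|\le\beta.$$

A filter multiplies the hidden coordinate $b_i^\top y$ by $g(u_i)$. Errors are weighted by $\mu_i$, so little is required on light components.

**Random phases.** Let $\Omega=C_0\delta^{-1}\sqrt{\log(2d/\alpha)}$. A *random phase* is a function $\theta(u)=\Omega\,u^\top Gu+\vartheta$. Here $G$ is a standard Gaussian $m\times m$ matrix, and $\vartheta$ is independent and uniform on $[0,2\pi)$.

**Comparing weights.** The norm of $\widehat XF_g$ determines $\max_i\mu_i|g(u_i)|$ only up to a factor $\kappa^2$. To remove this loss, we lift the factors to nearly orthonormal vectors. Draw $L=\lceil C_0\kappa^4\alpha^{-2}\log2d\rceil$ independent phases, and let $\phi_1,\dots,\phi_L$ be their cosines. Define $N_g$ as the $L\times L$ block matrix with $(l,l')$ block
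$$\frac2L\,\widehat XF_{g\phi_l\phi_{l'}}.$$

**Lemma 5.3 (Orthogonalization by Lifting).** *With probability $0.99$ over the $\phi_l$, the following holds for every $g$ and every choice of filters:*
$$\Big|\|N_g\|-\max_i\mu_i|g(u_i)|\Big|\le\alpha\max_i\mu_i|g(u_i)|+\frac{\alpha\lambda_r}2.$$

**Buckets.** Fix polynomials $\psi,\psi^+:[-1,1]\to[0,1]$ of degree $N_0=O(w^{-2}\log(1/\eta_0))$ such that:

- $\psi\ge1-\eta_0$ on $[0,1]$, and $\psi\le\eta_0$ on $[-1,-w]$;
- $\psi^+\ge1-\eta_0$ on $[-w,1]$, and $\psi^+\le\eta_0$ on $[-1,-2w]$.

For example, let $\psi(x)$ be the probability that the average of $N_0$ independent signs of mean $x$ exceeds $-w/2$. Use the threshold $-3w/2$ for $\psi^+$. Hoeffding's inequality gives both properties.

Given phases $\theta_1,\dots,\theta_H$ and a string $\pi\in\{\pm1\}^s$ with $s\le H$, put
$$g_\pi(u)=\prod_{t\le s}\psi(\pi_t\cos\theta_t(u)).$$
Define $g_\pi^+$ in the same way with $\psi^+$. The *score* of $\pi$ is the estimate of $\|N_{g_\pi}\|$ given by Fact 2.

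> **Algorithm 2: Filtered Slice Search**
> 1. Run Algorithm 1 and draw $\phi_1,\dots,\phi_L$.
> 2. Run $\lceil50r\log(100r^2)\rceil$ independent trials in parallel. In each trial:
>    - Draw phases $\theta_1,\dots,\theta_H$. Start from the all-plus string $\pi$ of length $s_0=\lceil\log_216r\rceil$.
>    - Until $\pi$ has length $H$, append the sign that gives the larger score. Record the final score.
>    - Let $F=F_{g_\pi^+}$. Compute a top right singular vector $b^*$ of $\widehat XF$.
>    - Compute a top singular triple $(\lambda^*,a^*,c^*)$ of $\widehat{\mathcal T}(I,Fb^*,I)$.
> 3. Scan the trials in decreasing order of score. Keep a trial unless $\sin\angle(c^*,c')<\delta/2$ for the third factor $c'$ of a trial already kept. Stop after keeping $r$ trials, and return their tensors $\lambda^*a^*\otimes b^*\otimes c^*$.

Singular vectors are computed by Fact 2, to accuracy $\epsilon\delta/C_0$. The failure probabilities of all power iterations are chosen to sum to $0.01$.

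**Theorem 5.4 (Conditional Simultaneous Recovery).** *The probability that every map used by Algorithm 2 is a filter, and yet its output is not a $(\gamma,\epsilon)$-top-$r$ recovery, is at most $0.04$.*

Lemma 5.1 is proved in Appendix A. Lemma 5.3 and Theorem 5.4 are proved in Appendix B.

## 6 Slice-Based Filters

The slice $T_k$ multiplies the $i$-th hidden coordinate by $\mu_iu_{ik}$. Slices therefore let us impose, on all components at once, any equation whose coefficients are linear in the label. We look for a well-conditioned system of such equations that computes $g(u)$.

### 6.1 Well-Conditioned Pencils

**Definition 6.1 (Pencil of Size $n$).** A *pencil of size $n$* for a function $h$ consists of a matrix $P(u)=\sum_ku_kP_k$, with at most $n$ rows and columns, and a vector $f(u)=\sum_ku_kf_k$. For every unit $u\in\mathbb R^m$ they must satisfy:

1. $\|f(u)\|\le1$, and $\|\omega\|/n\le\|P(u)\omega\|\le n\|\omega\|$ for all $\omega$.
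2. The system $P(u)\omega=f(u)$ has a solution $\omega(u)$, whose last coordinate is $h(u)$.

Inverting one slice amounts to dividing by one linear form in $u$, which vanishes on a hyperplane. Overdetermined systems avoid this. For unit $u$, Lagrange's identity reads
$$\|x\|^2=\Big(\sum_ku_kx_k\Big)^2+\sum_{k<l}(u_kx_l-u_lx_k)^2.\tag{2}$$
The expressions being squared are linear in $u$, and together they define an isometry in $x$ for every unit $u$.

**Lemma 6.2 (Existence of Pencils).** *Let $h(u)=\prod_{t=1}^{H'}p_t(u^\top Q_tu)$. Suppose that $\|Q_t\|_F\le1$ and that each $p_t$ is a polynomial of degree at most $N$ with $|p_t|\le1$ on $[-1,1]$. Then $h$ has an explicit pencil of size $(2mH'N)^{O(1)}$.*

### 6.2 From Pencils to Filters

We substitute the slices for the variables:
$$\widehat K=\sum_kP_k\otimes\widehat T_k,\qquad\widehat E=\sum_kf_k\otimes\widehat T_k.$$

> **Algorithm 3: Applying a filter to $y$**, with tolerance $\eta\in(0,\frac12]$
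> 1. Set $\tau=\max\{\eta\sigma,\ \ell/(4\kappa^2n)\}$, $J=\lceil\log_2(1/\eta)\rceil$ and $Y_0=0$.
> 2. Let $Z'$ approximate $(\widehat K^\top\widehat K+\tau^2I)^{-1}$ as in Fact 3. Use the preconditioner $I\otimes\Pi$, where $\Pi=VV^\top\widehat X^\top\widehat XVV^\top+\sigma^2I$, and the accuracy specified in Appendix D.
> 3. For $j<J$, set $Y_{j+1}=Y_j+Z'\widehat K^\top(\widehat Ey-\widehat KY_j)$.
> 4. Return the last block of $Y_J$.

**Theorem 6.3 (Filters from Slices).** *Let $h$ have a pencil of size $n$, and suppose that $mn\|\Phi\|_{\mathsf u}\le\eta\sigma$. Algorithm 3 defines a linear map $F$ with*
$$\|F\|\le3J\kappa^2n,\qquad\big\|MB^\top F-M\,\mathrm{Diag}(h(u_i))B^\top\big\|\le7J\kappa^3n^2\eta\sigma.$$
*Each of $F$ and $F^\top$ can be applied with*
$$q=\mathrm{poly}\Big(\kappa,m,n,\log\frac{2\bar\sigma}{\eta\sigma}\Big)\cdot\min\Big\{\frac1\eta,\frac{\lambda_r}\ell\Big\}$$
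*contractions and $O(qdr)$ further operations.*

The whole computation of $h$ is solved as one system. Composing a separate approximate filter for each multiplication could amplify the light coordinates exponentially in the degree. The proofs are in Appendices C and D.

## 7 Robustness and Cost of the Recovery Result

Put
$$\Xi=\frac{\kappa}{\gamma\delta}\log\frac{2d\lambda_1}{\epsilon\lambda_r},\qquad\rho=\min\Big\{\frac1\epsilon,\frac{\lambda_r}{\ell}\Big\}.$$

**Theorem 7.1 (FSS Guarantee).** *There is an absolute constant $C$ with the following property. Let $\mathcal T$ satisfy the $(\kappa,\delta)$-condition, and let*
$$\|\Phi\|_{\mathsf u}\le\epsilon\lambda_r/\Xi^C.$$
*With probability at least $0.9$, FSS achieves $(\gamma,\epsilon)$-top-$r$ recovery using at most $r\rho\,\Xi^C$ contractions in $\rho\,\Xi^C$ rounds. It uses $dr^2\rho\,\Xi^C$ further operations and stores $dr\,\Xi^C$ numbers.*

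The proof is in Appendix E. The corollary below follows by counting the cost of one contraction.

**Corollary 7.2 (Sparse and Sampled Tensors).** *For a sparse input, FSS runs in time $O\big((r\,\mathrm{nnz}(\widehat{\mathcal T})+dr^2)\rho\,\Xi^C\big)$. For an empirical moment of $N$ samples, it runs in time $O\big((rNd+dr^2)\rho\,\Xi^C\big)$ and makes one pass over the data per round.*

**Proposition 7.3 (Optimality in $r$).** *Let $d\ge100r$ be sufficiently large, and let $\epsilon\le1/3$. Any algorithm that achieves $(\gamma,\epsilon)$-top-$r$ recovery with probability $0.9$ needs more than $r/2$ contractions. This holds already for noiseless tensors with $\kappa=2$, $\delta=1$ and weights in $[0.8,1.2]$.*

**Remark 7.4.** The noise condition does not involve $\lambda_R$. It holds whenever $\|\Phi\|_{\mathsf{op}}\le\epsilon\lambda_r/(\Xi^C\sqrt d)$. Any further components with small total unfolding norm can be counted as noise, even if they make the tensor overcomplete.

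**Remark 7.5.** The exponent $C$ is large, and we make no claim about practical speed. The saving over a full decomposition requires $\Xi$ and $\rho$ to be small relative to $R/r$. On orthogonal tensors, power iteration has a better dependence on $\epsilon$.

## 8 Conclusion

Orthogonality is not needed to compute a few CP components at a cost nearly proportional to their number. A few random slices give access to nonlinear functions of the hidden components, and these functions are enough to compare and isolate them. It remains open whether the factor $\rho$ can be made polylogarithmic for every sequence of weights.

# Appendix

## A Proof of Lemma 5.1

The singular values of an $m\times2$ matrix with $N(0,1/m)$ entries lie within $(\sqrt2+x)/\sqrt m$ of $1$, except with probability $2e^{-x^2/2}$. By a union bound, with probability $0.995$ the map $S$ preserves norms within $1\pm\gamma/100$ on every space $\mathrm{span}(c_i,c_j)$. This gives the bound on $\mu_i$. Comparing areas gives $\sin\angle(u_i,u_j)\ge\delta/2$. Since $\|u_iu_i^\top-u_ju_j^\top\|_F^2=2\sin^2\angle(u_i,u_j)$, item 1 follows.

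Next, $\widehat T_k-T_k=m^{-1/2}\sum_jg_j\Phi(I,I,e_j)$ with standard Gaussian $g_j$. Fact 4(a) applies with $v=\|\Phi\|_{\mathsf u}^2/m$. The bound on the slices therefore fails with probability at most $2dme^{-m/2}\le0.005$.

The Gram matrix of $\bar A$ is $(A^\top A)\circ(u_i^\top u_j)_{ij}$. The second factor is positive semidefinite with unit diagonal. Apply the Schur product theorem to $A^\top A-\kappa^{-2}I$ and to $\kappa^2I-A^\top A$. This completes item 2.

Finally, $X=\bar AMB^\top$ and $\|\widehat X-X\|\le\sqrt m\|\Phi\|_{\mathsf u}$. By Weyl's inequality,
$$\lambda_j/(2\kappa^2)\le\sigma_j(\widehat X)\le2\kappa^2\lambda_j\qquad(j\le r).$$
On the event in Fact 1, $\|\widehat Xv_j\|^2/\sigma_j(\widehat X)^2\in[\frac12,\frac32]$ and $\|\widehat X(I-VV^\top)\|\le\frac32\sigma_r(\widehat X)$. Item 3 follows. ∎

## B Conditional Simultaneous Recovery

### B.1 Pairwise Near-Independence of Phases

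Let $\zeta=\alpha/(2d)$ and $i\ne j$. The value $\theta(u_i)\bmod2\pi$ is uniform and independent of $G$. The difference $\theta(u_j)-\theta(u_i)$ depends only on $G$, and is centered Gaussian with variance $v\ge\Omega^2\delta^2/2$. Modulo $2\pi$, its density is
$$\frac1{2\pi}\Big(1+2\sum_{k\ge1}e^{-k^2v/2}\cos kx\Big).$$
By the choice of $\Omega$, the joint density of $(\theta(u_i),\theta(u_j))$ on the torus is within a factor $1\pm\zeta$ of uniform. Also,
$$\mathbb E[2\cos^2\theta(u_i)]=1,\qquad\mathbb E[2\cos\theta(u_i)\cos\theta(u_j)]=e^{-v/2}\le\zeta.\tag{3}$$

### B.2 Proof of Lemma 5.3

Let $\varphi_i=\sqrt{2/L}\,(\phi_l(u_i))_{l\le L}$. Define $\widetilde A=[\varphi_i\otimes u_i\otimes a_i]_i$ and $\widetilde B=[\varphi_i\otimes b_i]_i$. Their Gram matrices have the form
$$\frac1L\sum_l2D_l\Gamma D_l,\qquad D_l=\mathrm{Diag}(\phi_l(u_i)),$$
where $\Gamma$ is $\bar A^\top\bar A$ or $B^\top B$. In both cases $\Gamma$ has unit diagonal and $0\preceq\Gamma\preceq\kappa^2I$. By (3), the mean is within $R\zeta\le\alpha/2$ of $I$. By Fact 4(b), with probability $0.99$ both Gram matrices are within $\alpha$ of $I$.

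On this event, the matrix
$$N_g^\circ=\widetilde A\,M\,\mathrm{Diag}(g(u_i))\,\widetilde B^\top$$
has norm within a factor $1\pm\alpha$ of $\max_i\mu_i|g(u_i)|$. Its $(l,l')$ block is $\frac2L\bar AM\,\mathrm{Diag}((g\phi_l\phi_{l'})(u_i))B^\top$.

For any filter $F_h$, Definition 5.2 gives
$$\|\widehat XF_h-\bar AM\,\mathrm{Diag}(h(u_i))B^\top\|\le\beta+\kappa\beta\le2\kappa\beta.$$
Every block of $N_g-N_g^\circ$ thus has norm at most $4\kappa\beta/L$. Hence $\|N_g-N_g^\circ\|\le4\kappa\beta\le\alpha\lambda_r/2$, by (1). ∎

### B.3 Proof of Theorem 5.4

Fix features for which Lemma 5.3 holds. Within a trial, put $\mathrm{val}(\pi)=\max_i\mu_ig_\pi(u_i)$. For a string $\pi$ of length $s$, say that component $i$ is

- *inside* $\pi$ if $\pi_t\cos\theta_t(u_i)\ge0$ for all $t\le s$;
- *near* $\pi$ if $\pi_t\cos\theta_t(u_i)>-w$ for all $t\le s$.

If $i$ is inside $\pi$, then $g_\pi(u_i)\ge(1-\eta_0)^s$. If $i$ is not near $\pi$, then $g_\pi(u_i)\le\eta_0$.

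**Step 1: faults.** Level $t$ *separates* $i$ and $j$ if one of $\cos\theta_t(u_i)$ and $\cos\theta_t(u_j)$ is at least $2w$ and the other is at most $-2w$. By B.1, this has probability at least $2(1-\zeta)(\frac12-w)^2\ge\frac13$. There are $O(d^2)$ trials and at most $d^2$ pairs. So, with probability $0.99$, every pair is separated at some level in every trial.

Call a trial *faulty* if some pair is never separated, a power iteration fails, or one of its maps is not a filter. In a trial that is not faulty, Lemma 5.3 gives
$$|\mathrm{score}(\pi)-\mathrm{val}(\pi)|\le2\alpha\,\mathrm{val}(\pi)+\alpha\lambda_r/2\tag{4}$$
for every string that is scored. Steps 2 and 3 concern such trials.

**Step 2: descent.** We claim that if some $i\le r$ is inside the starting string, then the final string satisfies
$$\mathrm{val}(\pi)\ge(1-0.08\gamma)\lambda_i.\tag{5}$$

We show by induction that the string of length $s$ has value at least $(1-7\alpha)^s\mu_i$. This quantity is always at least $0.9\lambda_r$. The bound holds at the start because $\eta_0\le\alpha$.

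For the inductive step, note that $\max\{\psi(x),\psi(-x)\}\ge1-\eta_0$ on $[-1,1]$. So one extension of $\pi$ has value $v\ge(1-\alpha)\mathrm{val}(\pi)\ge\lambda_r/2$. By (4), its score is at least $(1-3\alpha)v$. By (4) again, the chosen extension has value at least
$$\frac{1-4\alpha}{1+2\alpha}\,v\ge(1-7\alpha)\,\mathrm{val}(\pi).$$
Finally, $(1-7\alpha)^H\ge1-0.07\gamma$ and $\mu_i\ge(1-0.01\gamma)\lambda_i$. This proves (5).

**Step 3: extraction.** Call the trial *valid* if its final string has $\mathrm{val}(\pi)\ge\lambda_r/4$. By (1), an index $i$ attaining this value is near $\pi$. We say that the trial *identifies* $i$.

Let $j\ne i$, and let level $t$ separate $i$ and $j$. Since $i$ is near $\pi$, we have $\pi_t\cos\theta_t(u_i)\ge2w$. Hence $\pi_t\cos\theta_t(u_j)\le-2w$. Thus $i$ is the only index near $\pi$, and
$$g_\pi^+(u_j)\le\eta_0\quad(j\ne i),\qquad g:=g_\pi^+(u_i)\in[1-H\eta_0,1].$$
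Definition 5.2 and (1) now give
$$\|MB^\top F-\mu_ig\,e_ib_i^\top\|\le2\beta,\qquad\|\widehat XF-\mu_ig\,(u_i\otimes a_i)b_i^\top\|\le3\kappa\beta.\tag{6}$$

Put $\epsilon'=\epsilon\delta/C_0$. Implied constants in the rest of this step do not depend on $C_0$. We have $\mu_i\ge\lambda_r/4$, $\kappa\beta\le\epsilon'\lambda_r$ and $H\eta_0\le\epsilon'$. By (6), $\widehat XF$ is within relative distance $O(\epsilon')$ of a rank-one matrix with right singular vector $b_i$. Wedin's theorem gives $\|b^*-b_i\|=O(\epsilon')$, after changing the signs of both $a_i$ and $b_i$ if necessary.

Let $y=Fb^*$. By the first bound in (6),
$$(\lambda_jb_j^\top y)_{j\le R}=\lambda_ig\,(b_i^\top b^*)\,e_i+x,\qquad\|x\|\le3\beta.$$
Since the $c_j$ are unit vectors, $\|\sum_jx_ja_jc_j^\top\|_F\le\kappa\|x\|$. Also $\|\Phi(I,y,I)\|\le\|\Phi\|_{\mathsf u}\|F\|\le\beta$. Therefore
$$\|\widehat{\mathcal T}(I,y,I)-\lambda_ia_ic_i^\top\|=O(\epsilon'\lambda_i).$$
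It follows that $\|\lambda^*a^*c^{*\top}-\lambda_ia_ic_i^\top\|_F=O(\epsilon'\lambda_i)$, since this difference has rank at most two.

For large $C_0$, a valid trial thus returns component $i$ to relative accuracy $\epsilon$, with $\sin\angle(c^*,c_i)\le\delta/10$. The sine of the angle is a metric on lines. Hence the test in line 3 of Algorithm 2 decides correctly whether two valid trials identify the same component.

**Step 4: enough distinct components.** Fix $j\le r$. Call a non-faulty trial *$j$-successful* if its final value is at least $(1-0.08\gamma)\lambda_j$. Expose the trials one at a time, and let $\mathcal I$ be the set of components identified by $j$-successful trials so far. Define the *deficit* to be $\max\{j-|\mathcal I|,0\}$ if no trial has been faulty, and $0$ otherwise. The deficit never increases.

Suppose that the current deficit is $k>0$. At least $k$ indices $i\le j$ lie outside $\mathcal I$. For each of them, let $\mathcal E_i$ be the event that, in the next trial, $i$ is inside the starting string and no other member of $\mathcal I\cup\{1,\dots,j\}$ is near it. These events are disjoint.

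The probability that $i$ is inside is $2^{-s_0}$. By B.1, the probability that $i$ is inside and a given other index is near is at most
$$\big((1+\zeta)(1+w)/4\big)^{s_0}\le2\cdot4^{-s_0}.$$
There are fewer than $2r$ other indices to exclude, and $16r\le2^{s_0}<32r$. So
$$\Pr(\mathcal E_i)\ge2^{-s_0}(1-4r2^{-s_0})\ge\frac1{50r}.$$

On $\mathcal E_i$, the trial is faulty or, by (5), $j$-successful. In the second case it identifies a component near the starting string, and that component is not in $\mathcal I$. Either way the deficit falls.

Each trial therefore multiplies the expected deficit by at most $1-1/(50r)$. After all trials it is at most $1/(100r)$. With probability $0.99$, the final deficit is zero for every $j\le r$.

**Step 5: selection.** Suppose that no trial is faulty and all final deficits are zero. By (4), every $j$-successful trial has score at least $(1-0.11\gamma)\lambda_j$.

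The trials with at least this score form an initial segment of the scan. By (4) they are all valid, and by Step 4 they identify at least $j$ distinct components. So the $j$-th trial kept belongs to this segment. If it identifies $i$, then
$$(1+0.01\gamma)\lambda_i\ge\mu_i\ge\frac{(1-0.11\gamma)\lambda_j-\alpha\lambda_r/2}{1+2\alpha}.$$
This gives $\lambda_i\ge(1-\gamma)\lambda_j$. Step 3 gives accuracy and distinctness.

Apart from maps that are not filters, we excluded four events, each of probability at most $0.01$. They concern the features, separation, the power iterations and the deficits. ∎

## C Proof of Lemma 6.2

**A stable recurrence.** Put $q_t=u^\top Q_tu\in[-1,1]$. Expand $p_t=\sum_{j\le N}p_{tj}\mathsf T_j$ in Chebyshev polynomials. Since $|p_t|\le1$, we have $|p_{tj}|\le2$. Consider the equations
$$z_{1,0}=1,\qquad z_{t,1}=q_tz_{t,0},\qquad z_{t,j+1}=2q_tz_{t,j}-z_{t,j-1},\qquad z_{t+1,0}=\sum_{j=0}^Np_{tj}z_{t,j},$$
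where $t\le H'$ and, in the third equation, $1\le j<N$. Their solution has $z_{H'+1,0}=h(u)$.

Number the variables in order as $z_1,\dots,z_D$, where $D=H'(N+1)+1$. A constant $c$ equals $\langle cI,uu^\top\rangle$. So the equations have the form
$$z_s-\sum_{s'<s}\langle Q_{ss'},uu^\top\rangle z_{s'}=\mathbf 1[s=1],\qquad\|Q_{ss'}\|_F\le2\sqrt m.$$
Write them as $\mathcal L(u)z=e_1$.

A column of $\mathcal L(u)^{-1}$ is the response to a unit right-hand side in one equation.

- For the equation of $z_{t,0}$, each nonzero response is a product of values $p_{t'}(q_{t'})$ and one value of some $\mathsf T_j$. It has magnitude at most $1$.
- For the equation of $z_{t,j'}$ with $j'\ge1$, the response at $z_{t,j}$, $j\ge j'$, is the second-kind polynomial $\mathsf U_{j-j'}(q_t)$. It has magnitude at most $N$. The response at $z_{t+1,0}$ is then at most $2N^2$, and by the first case so are all later responses.

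Hence $\|\mathcal L(u)^{-1}\|\le2N^2D$.

**Linearization.** Introduce an unknown matrix $W_s\in\mathbb R^{m\times m}$ for each $s$. Let $\omega=(W,z)$, with $z_D$ last. Define $P(u)\omega=f(u)$ to be the system
$$\sum_ku_kW_s(k,j)-u_jz_s=0,\tag{7}$$
$$u_kW_s(l,j)-u_lW_s(k,j)=0\qquad(k<l),\tag{8}$$
$$u_k\Big(z_s-\sum_{s'<s}\langle Q_{ss'},W_{s'}\rangle\Big)=u_k\mathbf 1[s=1],\tag{9}$$
over all values of the free indices. Both sides are linear in $u$, and $\|f(u)\|=1$. The system is solved by $z=\mathcal L(u)^{-1}e_1$ and $W_s=z_suu^\top$. The dimensions and entries of $P(u)$ are polynomially bounded, and hence so is its norm.

For the lower bound, take any $\omega=(W,z)$ and put $\Delta_s=W_s-z_suu^\top$. The left sides of (7) and (8) are
$$\sum_ku_k\Delta_s(k,j)\qquad\text{and}\qquad u_k\Delta_s(l,j)-u_l\Delta_s(k,j).$$
By (2), their squares sum to $\|\Delta\|^2:=\sum_s\|\Delta_s\|_F^2$. Thus $\|\Delta\|\le\|P(u)\omega\|$.

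The left sides of (9) have total norm
$$\Big\|\mathcal L(u)z-\Big(\sum_{s'<s}\langle Q_{ss'},\Delta_{s'}\rangle\Big)_s\Big\|\ge\|\mathcal L(u)z\|-2\sqrt mD\|\Delta\|.$$
Therefore
$$\|z\|\le2N^2D(1+2\sqrt mD)\,\|P(u)\omega\|.$$
Since $\|\omega\|\le\|\Delta\|+2\|z\|$, the lemma follows. ∎

## D Proof of Theorem 6.3

Define $K$ and $E$ from the noiseless slices. Since $\|P_k\|\le n$ and $\|f_k\|\le1$, the noise hypothesis gives
$$\|\widehat K-K\|,\ \|\widehat E-E\|,\ \|\widehat X-X\|\le\eta\sigma.$$
Also $\eta\sigma\le\tau\le\sigma$, because $\ell\le\lambda_r\le3\kappa^2\sigma$. Fix a unit vector $y$.

### D.1 The Noiseless System Decouples

For a vector $Y$ with blocks in $\mathbb R^d$, let $Y^{(i)}$ list the inner products of its blocks with $b_i$. Then
$$KY=\sum_i\mu_i\,\big(P(u_i)Y^{(i)}\big)\otimes a_i,\qquad Ey=\sum_i\mu_i(b_i^\top y)\,f(u_i)\otimes a_i.$$
Since $f(u_i)=P(u_i)\omega(u_i)$, the lower bounds on $A$ and $P(u_i)$ give
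$$\Big(\sum_i\mu_i^2\big\|Y^{(i)}-(b_i^\top y)\,\omega(u_i)\big\|^2\Big)^{1/2}\le\kappa n\,\|KY-Ey\|.\tag{10}$$
The same inequality holds with $y=0$.

Let $b_i^\dagger$ be the columns of $B(B^\top B)^{-1}$. The vector
$$Y^\circ=\sum_i(b_i^\top y)\,\omega(u_i)\otimes b_i^\dagger$$
satisfies $KY^\circ=Ey$. Since $\|\omega(u_i)\|\le n$, it has $\|Y^\circ\|\le\kappa^2n$.

By (10) with $y=0$, the kernel of $K$ is that of $I\otimes B^\top$. On its orthogonal complement, $\sum_i\|Y^{(i)}\|^2\ge\|Y\|^2/\kappa^2$. So every nonzero singular value of $K$ is at least
$$\min_i\mu_i/(\kappa^2n)\ge\ell/(2\kappa^2n).\tag{11}$$

### D.2 Exact Ridge Solves

Let $Z=\widehat K^\top\widehat K+\tau^2I$, and suppose first that $Z'=Z^{-1}$. Then $Y_J=\mathcal G\widehat Ey$, where
$$\mathcal G=\sum_{j<J}(\tau^2Z^{-1})^jZ^{-1}\widehat K^\top.$$
A singular value decomposition of $\widehat K$ shows that $\|\mathcal G\|\le J/(2\tau)$, $\|\mathcal G\widehat K\|\le1$ and $\|I-\widehat K\mathcal G\|\le1$. It also shows that
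$$\|(I-\widehat K\mathcal G)\widehat K\|=\max_s\ s\Big(\frac{\tau^2}{s^2+\tau^2}\Big)^J,$$
where $s$ ranges over the singular values of $\widehat K$. This maximum is at most $\eta\sigma$, by three cases.

- If $s\ge\tau$, the expression is at most $\tau2^{-J}\le\eta\sigma$.
- If $s<\tau$ and $\tau=\eta\sigma$, the bound is immediate.
- If $s<\tau$ and $\tau=\ell/(4\kappa^2n)$, the corresponding singular value of $K$ is below $2\tau$, by Weyl's inequality. By (11) it is zero. Hence $s\le\eta\sigma$.

Write $\widehat Ey=\widehat KY^\circ+e$. Then $\|e\|\le\eta\sigma(1+\|Y^\circ\|)\le2\kappa^2n\eta\sigma$. The bounds above yield
$$\|Y_J\|\le\|Y^\circ\|+\frac{J\|e\|}{2\tau}\le2J\kappa^2n,\qquad\|\widehat Ey-\widehat KY_J\|\le\eta\sigma\|Y^\circ\|+\|e\|\le3\kappa^2n\eta\sigma.$$
Passing to the noiseless system,
$$\|Ey-KY_J\|\le3\kappa^2n\eta\sigma+\eta\sigma(1+\|Y_J\|)\le6J\kappa^2n\eta\sigma.$$
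Insert this in (10) and keep only the last coordinates. We obtain the two claimed bounds, with constants $2$ and $6$ in place of $3$ and $7$.

### D.3 Preconditioning and Inexact Solves

The triangle inequality gives $\|\widehat KY\|\le mn\|(I\otimes\widehat X)Y\|$. Conversely, (10) with $y=0$ gives $\|(I\otimes X)Y\|\le\kappa^2n\|KY\|$. Hence
$$\|(I\otimes\widehat X)Y\|\le\kappa^2n\|\widehat KY\|+2\kappa^2n\sigma\|Y\|.$$
Replacing $\widehat X$ by $\widehat XVV^\top$ changes $\|(I\otimes\widehat X)Y\|$ by at most $3\sigma\|Y\|$. Squaring these inequalities gives
$$\frac{\tau^2}{51\kappa^4n^2\sigma^2}\,(I\otimes\Pi)\preceq Z\preceq20m^2n^2\,(I\otimes\Pi).$$

By Fact 3, accuracy $\xi$ takes $O(\kappa^2mn^2(\sigma/\tau)\log(2/\xi))$ steps, and
$$\sigma/\tau\le12\kappa^4n\min\{1/\eta,\ \lambda_r/\ell\}.$$
Each step uses $O(mn)$ contractions. After one singular value decomposition of $\widehat XV$, shared by all filters, a product with $\Pi^{-1}$ costs $O(dr)$ operations.

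It remains to choose $\xi$. We have
$$\|(Z'-Z^{-1})\widehat K^\top\|\le\xi\,\|Z^{-1/2}\|\,\|Z^{-1/2}\widehat K^\top\|\le\xi/\tau.$$
The linear part of the exact update is $\tau^2Z^{-1}$, which has norm at most $1$. So each update increases the distance between the computed and exact iterates by at most $(2mn\bar\sigma\xi/\tau)(1+\|Y_j\|)$, where $Y_j$ is the computed iterate. All exact iterates have norm at most $2J\kappa^2n$.

We can therefore take $1/\xi$ polynomial in $\kappa$, $m$, $n$ and $2\bar\sigma/(\eta\sigma)$, and keep that distance below $\eta\sigma/(6\kappa^3\bar\sigma)\le1$. Since $\|MB^\top\|\le6\kappa^3\bar\sigma$, the constants $2$ and $6$ increase to at most $3$ and $7$.

The matrix $Z'$ is fixed and symmetric, and $F$ is the last block row of
$$\sum_{j<J}(I-Z'\widehat K^\top\widehat K)^jZ'\widehat K^\top\widehat E.$$
Thus $F$ is linear, and its transpose can be applied at the same cost. ∎

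## E Proofs for Section 7

### E.1 Proof of Theorem 7.1

Write "poly" for a quantity bounded by $\Xi^{O(1)}$, and note that $\Xi\ge2$. For large $C$, Lemma 5.1 applies. The numbers $m$, $H$, $L$, $\Omega$, $1/\alpha$, $\log(1/\eta_0)$ and $N_0$ are all poly.

The algorithm draws at most $d\cdot\mathrm{poly}$ phases, and $\Pr(\|G\|_F>m+x)\le e^{-x^2/2}$. With probability $0.99$, all their matrices have $\|G\|_F\le\mathrm{poly}$. Assume this.

**Polynomial approximation.** Every function $g$ that needs a filter is a product of at most $H+2$ factors $\chi(\pm\cos\theta(u))$. Here $\chi$ is $\psi$, $\psi^+$ or the identity.

With $q=u^\top Gu/\|G\|_F\in[-1,1]$, we have $\cos\theta(u)=\cos(\Omega\|G\|_Fq+\vartheta)$. Truncate the Taylor series in $q$ and rescale it slightly. This gives a polynomial bounded by $1$ on $[-1,1]$, with error at most $\eta_1$ and degree $O(\Omega\|G\|_F+\log(1/\eta_1))$.

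By Markov's inequality for polynomials, $\chi$ is $N_0^2$-Lipschitz on $[-1,1]$. Take $\eta_1=\eta_0/((H+2)N_0^2)$. Then $g$ is uniformly within $\eta_0$ of a function $h$ covered by Lemma 6.2, with a pencil of size $n=\mathrm{poly}$. By (1),
$$\|M\,\mathrm{Diag}(g(u_i)-h(u_i))B^\top\|\le\beta/8.$$

**The filter condition.** Let $\eta$ be the largest number of the form $2^{-J}$, $J\ge1$, with $7J\kappa^3n^2\eta\sigma\le\beta/2$. Then $\eta\ge\epsilon/\mathrm{poly}$. None of these choices depends on $C$. For large $C$, the noise assumption implies
$$mn\|\Phi\|_{\mathsf u}\le\eta\sigma,\qquad3J\kappa^2n\sqrt m\,\|\Phi\|_{\mathsf u}\le\beta.$$
By Theorem 6.3, Algorithm 3 applied to $h$ is a filter for $g$. Theorem 5.4 then gives the recovery guarantee. The total failure probability is at most $0.02+0.01+0.04<0.1$.

**Cost.** One filter application takes $\rho\cdot\mathrm{poly}$ contractions and $dr\rho\cdot\mathrm{poly}$ further operations. A product with $N_g$ or its transpose takes $L^2$ filter applications and poly other contractions. A trial takes poly such products and stores $d\cdot\mathrm{poly}$ numbers. There are $r\cdot\mathrm{poly}$ trials, and they run in parallel.

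Algorithm 1 adds $r\cdot\mathrm{poly}$ contractions in poly rounds. That algorithm and the final scan together take $dr^2\cdot\mathrm{poly}$ further operations and $dr\cdot\mathrm{poly}$ storage. Enlarging $C$ completes the proof. ∎

### E.2 Proof of Proposition 7.3

Let $G=[g_1,\dots,g_r]$ be a standard Gaussian $d\times r$ matrix, and put
$$\mathcal T=d^{-1/2}\sum_{i\le r}g_i\otimes e_i\otimes e_i.$$
With probability $1-e^{-\Omega(d)}$, the singular values of $G/\sqrt d$ lie in $[0.8,1.2]$. The tensor then belongs to the stated class, and a correct output must contain all of its components.

Fix the algorithm's randomness. Each contraction can be answered from one product $Gv$ or $G^\top x$, and we reveal that product. After at most $r/2$ adaptive products, Gaussian conditioning writes $G$ as a known matrix plus $\Pi_1G'\Pi_2$. Here $G'$ is a fresh standard Gaussian matrix, and $\Pi_1,\Pi_2$ are orthogonal projections of corank at most $r/2$. Some $i$ has $\|\Pi_2e_i\|^2\ge1/2$.

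Consider the vectors in the range of $\Pi_1$ that are orthogonal to all outputs $a_j^*$. They form a subspace of dimension at least $0.98d$. Conditionally, the projection of $g_i$ onto it is a shifted isotropic Gaussian, with variance at least $1/2$ per coordinate. Its norm exceeds $\sqrt d/2$ with probability $1-e^{-\Omega(d)}$.

Every output is then at Frobenius distance at least $1/2>\lambda_i/3$ from component $i$. The average success probability over this class is therefore $e^{-\Omega(d)}$, which is below $0.9$ for large $d$. ∎
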